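# The Representation Capacity of $\mathbb{SL}(n)$: Exact Reconstruction of Every Metric at the Parameter-Counting Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mukuta, Yang, Ye and Harada proposed the special linear group, with the semidistance $\|\log(A^{-1}B)\|_{S_p}$, as a representation space. We determine its capacity for exact reconstruction up to an additive constant. Suppose the observed pairs of a data set form a graph of arboricity $a$. Then *every* assignment of positive dissimilarities to these pairs is realized exactly, up to a global scale, by matrices of size $\lceil\sqrt a\,\rceil+7$. Almost no assignment is realized by matrices of size below $\sqrt{a+1}$. In particular, the least size that represents all $N$-point metrics is $\sqrt{N/2}+O(1)$. Asymptotically, each parameter stores one distance, which is optimal for any locally Lipschitz model and twice the rate of $\ell_\infty$ and pseudo-Euclidean representations. We also examine where this capacity comes from. Order depth matters: for $p=2$, unipotent groups of depth one need matrix size $\Theta(N)$, while depth two needs only $\Theta(\sqrt N)$. Curvature coupling gives no comparable gain: for $p\ge2$, the intrinsic Finsler distance has worst-case distortion $\Theta(1+(\log N)/p)$ even when $n$ is unrestricted, as does flat $\ell_p$.

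## 1 Introduction

Representing pairwise dissimilarities by points in a space is an old problem. Fréchet's embedding places any $N$-point metric isometrically in $\ell_\infty^{N-1}$. In Euclidean space, distortion of order $\log N$ is always achievable and sometimes unavoidable (Bourgain, 1985; Linial et al., 1995). Representation learning has since added hyperbolic spaces, products of constant-curvature spaces, and symmetric spaces (Nickel & Kiela, 2017; Gu et al., 2019; López et al., 2021).

Li et al. (2026) introduced the space $\mathbb{SL}_p(n)$ and reported much lower reconstruction error than these baselines. They proved that its positive and negative flag curvatures are coupled, and that it has nonzero nested Lie brackets at every depth. Two gaps separate these theorems from the experiments.

First, curvature and brackets are infinitesimal invariants. They do not say which data sets can be represented, or with what matrix size.

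Second, the curvature belongs to the intrinsic distance $d_p$, whereas training uses the semidistance $D_{\mathbb{SL}}$. The two are known to be close only for nearby points.

This leads to the question of this paper: *what can $\mathbb{SL}(n)$ represent that product manifolds cannot, and which of its structures is responsible?*

We show that with $D_{\mathbb{SL}}$ it represents **every positive dissimilarity, exactly, with essentially no wasted parameters**. The obvious obstruction is a subset of the points that carries more observed distances than free parameters. Once this obstruction is absent, seven more rows and columns suffice for all data. This holds for every pattern of observed pairs and every $p$, and the constant does not depend on the number of points.

The proof treats one corner entry of $\log(A_i^{-1}A_j)$ as a lookup table. Each matrix consists of a large memory block and a border of constant width, and the logarithm reads the memory of one point at an address supplied by the other. The difficulty is that a border of constant width cannot record which endpoint should store each pair. We avoid recording it. The logarithm weights the two possible readings by a transcendental function, and these weights behave like independent variables in the Jacobian.

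We then consider the two structures of Li et al. separately. One additional level of order depth reduces the required matrix size quadratically. The intrinsic geometry, by contrast, is no better than a flat one in the worst case. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 The Capacity of the $\mathbb{SL}$ Space

### 2.1 Distances and Realizations

Let $1<p<\infty$, and let $\|\cdot\|_{S_p}$ be the Schatten norm. A family $(A_i)$ of invertible real matrices is *admissible* if no $A_i^{-1}A_j$ has an eigenvalue in $(-\infty,0]$. The principal logarithms of these matrices are then defined. On $\mathrm{SL}(n)$, set

$$
D_{\mathbb{SL}}(A,B)=\|\log(A^{-1}B)\|_{S_p},\qquad
d_p(A,B)=\inf_{\gamma:A\to B}\int_0^1\|\gamma^{-1}\dot\gamma\|_{S_p}\,dt .
$$

Let $H=(V,E)$ be a simple graph with $V=\{1,\dots,N\}$ and $E\neq\emptyset$. Its edges are the observed pairs.

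**Definition 2.1 (Realization size).** A weighting $d\in(0,\infty)^E$ is *realized* in $\mathbb{SL}_p(n)$ if there are an admissible family $(A_i)_{i\in V}$ in $\mathrm{SL}(n)$ and a scale $s>0$ such that

$$
s\,D_{\mathbb{SL}}(A_i,A_j)=d_{ij}\qquad\text{for all }ij\in E .
$$

Let $n_p(H)$ be the least $n$ for which every weighting is realized.

A realization is precisely a zero of the reconstruction loss of Li et al., in which $s$ is also learned. Padding with an identity block shows that a realization of size $n$ gives one of every larger size.

The *arboricity* $a(H)$ is the least number of forests that partition $E$. By the theorem of Nash-Williams (1964),

$$
a(H)=\max_{S\subseteq V,\ |S|\ge2}\left\lceil\frac{|E(S)|}{|S|-1}\right\rceil, \tag{1}
$$

where $E(S)$ is the set of edges inside $S$.

### 2.2 Exact Reconstruction at the Parameter-Counting Threshold

**Theorem 2.2 (Capacity of $\mathbb{SL}$).** *For every graph $H$ of arboricity $a$ and every $p\in(1,\infty)$,*

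$$
\big\lceil\sqrt{a+1}\,\big\rceil\ \le\ n_p(H)\ \le\ \big\lceil\sqrt a\,\big\rceil+7 .
$$

*If $n^2-1<a$, the weightings realized in $\mathbb{SL}_p(n)$ have Lebesgue measure zero.*

*Proof.* See Appendix B.2 for the upper bound and Appendix B.3 for the rest. ∎

Thus the realizable weightings pass from a null set to the whole positive orthant as $n$ increases by at most eight. The complete graph has arboricity $\lceil N/2\rceil$, and all its weightings with values in $(1,2)$ are metrics. This gives the following.

**Corollary 2.3 (All finite metrics).** *Every $N$-point metric is realized in $\mathbb{SL}_p(n)$ with $n=\lceil\sqrt{N/2}\,\rceil+7$. Some $N$-point metrics are not realized for any $n<\sqrt{N/2+1}$.*

The upper bound uses $N/2+O(\sqrt N)$ parameters per point. Consider any model with $k$ real parameters per point, a global scale, and a locally Lipschitz dissimilarity. To cover an open set of metrics it needs $Nk+1\ge\binom N2$, so $k\ge N/2-1$. Hence $\mathbb{SL}(n)$ is asymptotically optimal among all such models.

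The construction also separates edges from non-edges, as link prediction requires, with a size that depends only on the arboricity.

**Corollary 2.4 (Separation of edges).** *Let $H$ have arboricity $a$, and let $n\ge\lceil\sqrt{a+1}\,\rceil+7$. For every $\Lambda>1$ there is an admissible family in $\mathrm{SL}(n)$ such that*

$$
D_{\mathbb{SL}}(A_k,A_l)>\Lambda\, D_{\mathbb{SL}}(A_i,A_j)
$$

*for every edge $ij$ and every non-edge $kl$.*

*Proof.* See Appendix B.2. ∎

### 2.3 The Role of Order Depth

By a *unipotent group* we mean $\exp\mathfrak g$, where $\mathfrak g$ is a Lie algebra of strictly upper triangular matrices. Its order depth $D_{\rm ord}$, as defined by Li et al., is its nilpotency class minus one. Let $\nu_c(N)$ be the least $n$ such that every $N$-point metric is realized in $\mathbb{SL}_2(n)$ inside a unipotent group with $D_{\rm ord}\le c$. The group may depend on the metric.

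**Theorem 2.5 (Depth hierarchy).** *For $N\ge4$,*

$$
\nu_0(N)=\infty,\qquad \nu_1(N)=\Theta(N),\qquad \nu_c(N)=\Theta(\sqrt N)\quad(c\ge2),
$$

*with absolute implied constants.*

*Proof.* See Appendix B.4. ∎

A single bracket therefore suffices to represent all metrics. A double bracket is necessary and sufficient to do so with matrices of the optimal order of size.

### 2.4 The Role of Curvature Coupling

The *distortion* of an embedding is the product of its Lipschitz constant and that of its inverse. Let $c_p(N)$ be the supremum, over $N$-point metrics, of the infimal distortion in $(\mathrm{SL}(n),d_p)$, with $n$ unrestricted. Put $p^*=\max\{p,p/(p-1)\}$.

**Theorem 2.6 (Intrinsic distortion).** *There are absolute constants $c,C>0$ such that*

$$
c\,\frac{\log N}{p^*}\ \le\ c_p(N)\ \le\ C\Big(1+\frac{\log N}{p}\Big).
$$

*In particular, $c_p(N)=\Theta(1+(\log N)/p)$ uniformly for $p\ge2$. The upper bound is attained with diagonal matrices.*

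In the Riemannian case, the coupling can be removed at bounded cost for every data set. Write $A=Q^{1/2}U$, where $Q=AA^\top$ and $U\in\mathrm{SO}(n)$. Let $d_\times$ be the distance of the product metric

$$
\tfrac14\|Q^{-1/2}\dot QQ^{-1/2}\|_{S_2}^2+\|\dot U\|_{S_2}^2 .
$$

The first factor is nonpositively curved and the second is nonnegatively curved, so this product has coupling capacity zero.

**Proposition 2.7 (Dimension-free decoupling).** *For every $n$, we have $\varphi^{-1}d_\times\le d_2\le\varphi\,d_\times$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* See Appendix B.5 for both statements. ∎

Table 1 compares the spaces.

**Table 1.** Worst-case representation of $N$-point metrics.

| Space | Distortion | Size for exact representation | Source |
|---|---|---|---|
| Products of $\mathbb E,\mathbb H,\mathbb S$ | $\Omega(\log N)$ | impossible | known; see B.5 |
| $\ell_\infty$ | $1$ | dimension $N-o(N)$ | Ball (1990) |
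| Pseudo-Euclidean | $1$ | dimension $N-1$ | Goldfarb (1984) |
| $\mathrm{SL}(n)$ with $d_p$, $p$ fixed | $\Theta(\log N)$ | impossible | Theorem 2.6 |
| Unipotent, depth 1, $p=2$ | $1$ | $n=\Theta(N)$ | Theorem 2.5 |
| Unipotent, depth 2, $p=2$ | $1$ | $n=\Theta(\sqrt N)$ | Theorem 2.5 |
| $\mathrm{SL}(n)$ with $D_{\mathbb{SL}}$ | $1$ | $n=\sqrt{N/2}+O(1)$; dimension $N/2+O(\sqrt N)$ | Corollary 2.3 |

## 3 Relation to the Experiments

We report no new experiments, but the bounds can be evaluated on the benchmarks of Li et al.

**Metric reconstruction.** KEGG has 377 nodes and HumanCyc has 2,682. By Corollary 2.3, their full shortest-path metrics are represented without error in $\mathbb{SL}(21)$ and $\mathbb{SL}(44)$, respectively.

**The interpolation threshold.** The KEGG training set contains 70% of the 70,876 pairs. By (1), its arboricity lies between 132 and 189, so $12\le n_p(H)\le21$. Li et al. report training losses of about $10^{-5}$ to $10^{-7}$ at $n=12$ and $n=16$, while test distortion stays between $0.03$ and $0.04$. This is consistent with the onset of interpolation. For $n\ge21$, zero training loss is compatible with arbitrary positive values on the test pairs. Any generalization there must come from the optimizer or the regularization.

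## 4 Conclusion

The matrix size needed for exact reconstruction in $\mathbb{SL}(n)$ is the square root of the arboricity of the observed pairs, up to an additive constant. The space has an unbounded worst-case advantage over products of constant-curvature spaces, and it is asymptotically optimal in its number of parameters. The advantage comes from the logarithm of noncommuting matrices. For fixed $p$, it is lost when the semidistance is replaced by the intrinsic distance that it was meant to approximate.

# Appendix

## A Related Work and Discussion

### A.1 Related Work

**Exact representation.** The space $\mathbb{SL}_p(n)$, its semidistance, and the notions of order depth and coupling capacity are taken from Li et al. (2026). We know of no earlier bound on $n_p(H)$, or proof that it is finite. The classical exact representations, in $\ell_\infty$ and in pseudo-Euclidean space, need about $N$ coordinates per point (Ball, 1990; Goldfarb, 1984). Muravya et al. (2026) study how the pseudo-Euclidean dimension drops when errors are allowed.

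**Arboricity and rigidity.** Storing each edge at one endpoint, according to a forest decomposition, is the labeling scheme of Kannan et al. (1992). There the decoder can be designed freely, whereas here it is prescribed. Proving full rank by specializing a matrix along forests is a standard method in rigidity theory (Tay, 1984). For related counts and realization problems in normed spaces, see Dewar et al. (2020; 2024). Full rank ordinarily gives only an open set of edge lengths, and Lemma B.2 is what gives all of them here. Reading a computation from one entry of a matrix is familiar from algebraic complexity (Ben-Or & Cleve, 1992).

**Lower bounds.** The bound for depth one combines random projection with sign-pattern counting, as in Ben-David et al. (2002). The expander method is due to Linial et al. (1995) and Matoušek (1997), and its use with barycenters appears in Gromov (2003). The Schatten-valued Poincaré inequality in B.5 is known. See Pisier (2010) and Naor (2021) for the interpolation method, and Gao et al. (2026) for the distortion of expanders in the linear space $S_p$. Our addition is Lemma B.6, which transfers it to the curved group with absolute constants. The relation between polar decomposition and the left-invariant distance to $\mathrm{SO}(n)$ is studied by Neff et al. (2015).

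### A.2 Discussion and Limitations

Theorem 2.2 concerns exact real arithmetic. Its construction uses badly conditioned matrices, and we do not bound the precision needed or claim that gradient descent finds them. The lower bound does not address approximate reconstruction.

The main results of Li et al., with $\mathbb{SL}(8)$ on KEGG and $\mathbb{SL}(12)$ on HumanCyc, lie below the threshold and are not explained by the theorem. Theorem 2.6 is a worst-case statement, and curvature may still help on particular data.

We do not know the best constant in place of 7. The lower bound for depth one is proved only for $p=2$.

## B Proofs

### B.1 Preliminaries

When a pair $i,j$ and a time $t\in[0,1]$ are understood, a bar denotes linear interpolation: $\bar f=(1-t)f_i+tf_j$.

**Lemma B.1 (Segment formula).** *If $\bar A$ is invertible for all $t\in[0,1]$, then the pair $A_i,A_j$ is admissible and*

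$$
\log(A_i^{-1}A_j)=\int_0^1\bar A^{-1}(A_j-A_i)\,dt .
$$

*Proof.* With $M=A_i^{-1}A_j$ we have $\bar A=A_i(I+t(M-I))$, so $M$ has no eigenvalue in $(-\infty,0]$. For such matrices, $\log M=\int_0^1(I+t(M-I))^{-1}(M-I)\,dt$ (Higham, 2008, Theorem 11.1). ∎

For $i<j$, define the *corner entry*

$$
F_{ij}=\big[\log(A_i^{-1}A_j)\big]_{1n},
$$

and write $F_E=(F_e)_{e\in E}$. By Lemma B.1, $F_{ij}$ is the integral over $t$ of the first coordinate of the solution $y$ of

$$
\bar A\,y=(A_j-A_i)e_n . \tag{2}
$$

**Lemma B.2 (Amplification).** *Let $n\ge2$. Let $Y\mapsto(A_i(Y))_{i\in V}$ be a smooth map, defined near $0$ in a finite-dimensional vector space, whose values are admissible families of $n\times n$ matrices with positive determinants. Suppose $F_E(0)=0$ and the differential of $F_E$ at $0$ maps onto $\mathbb R^E$. Then every weighting of $E$ is realized in $\mathbb{SL}_p(n)$.*

*Proof.* For $R\ge1$ let $T_R=\operatorname{diag}(R,1,\dots,1,R^{-1})$, and put

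$$
A_i^R(Y)=(\det A_i(Y))^{-1/n}\,T_RA_i(Y)T_R^{-1}\in\mathrm{SL}(n).
$$

This family is admissible. The scalar factors change each logarithm by a multiple of $I$, which does not affect its corner. Conjugation multiplies the corner by $R^2$ and every other entry by a factor of at most $R$. Hence

$$
R^{-2}D_{\mathbb{SL}}\big(A_i^R(Y),A_j^R(Y)\big)\longrightarrow|F_{ij}(Y)|\qquad(R\to\infty), \tag{3}
$$

uniformly on compact sets.

By the submersion theorem, there is a continuous map $\sigma$, defined near $0\in\mathbb R^E$, with $F_E(\sigma(z))=z$. Given a weighting $d$, choose $\varepsilon>0$ so that the box

$$
\mathcal K=\prod_{e\in E}[\varepsilon d_e/2,\ 3\varepsilon d_e/2]
$$

lies in the domain of $\sigma$. Let $G_R(z)\in\mathbb R^E$ be the vector of left sides of (3) at $Y=\sigma(z)$. Then $G_R(z)\to z$ uniformly on $\mathcal K$.

For large $R$, the continuous map $z\mapsto\varepsilon d+z-G_R(z)$ therefore sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $G_R(z)=\varepsilon d$. Take $s=1/(\varepsilon R^2)$. ∎

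### B.2 Proof of Exact Reconstruction

Fix an integer $q\ge1$, and put $m=q+1$ and $n=m+6=q+7$. We construct one family of $n\times n$ matrices that satisfies the hypotheses of Lemma B.2 for every edge set on $V$ of arboricity at most $q^2$.

**Addresses and memory.** Vertex $j$ receives an address $(u_j,w_j)\in\mathbb R^m\times\mathbb R^m$ and a memory matrix

$$
Y_j\in\mathcal Y_j:=\{Y\in\mathbb R^{m\times m}:\ u_j^\top Y=0,\ Yw_j=0\}.
$$

For $i\ne j$, let $\xi_{ij}=u_i^\top Y_jw_i$. This is a linear functional on $\mathcal Y_j$, which reads the memory of $j$ at the address of $i$.

**Lemma B.3 (Independent addresses).** *There are addresses with $u_i^\top w_i=0$ for all $i$ such that the following holds. For every $j$ and every $J\subseteq V\setminus\{j\}$ with $|J|\le q^2$, the functionals $(\xi_{ij})_{i\in J}$ are linearly independent on $\mathcal Y_j$.*

*Proof.* Take $u_i=(\alpha_i,1)$ and $w_i=(\beta_i,-\alpha_i^\top\beta_i)$ with $\alpha_i,\beta_i\in\mathbb R^q$. Then $u_i^\top w_i=0$. The annihilator of $\mathcal Y_j$ is

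$$
\mathcal W_j=u_j\otimes\mathbb R^m+\mathbb R^m\otimes w_j,
$$

which has dimension at most $2m-1$. So it suffices that $\mathcal W_j$ and the tensors $u_i\otimes w_i$, $i\in J$, together span a space of dimension at least $2m-1+|J|$.

For fixed $(j,J)$, this is a Zariski-open condition on $(\alpha,\beta)$. A finite intersection of nonempty Zariski-open subsets of a real vector space is nonempty. We therefore need only satisfy one condition at a time.

Set $\alpha_j=0$ and $\beta_j=e_1$, so that $u_j=e_m$, $w_j=e_1$ and $\dim\mathcal W_j=2m-1$. The quotient by $\mathcal W_j$ is $\mathbb R^q\otimes\mathbb R^q$, and the image of $u_i\otimes w_i$ in it is

$$
\alpha_i\otimes(\beta_{i2},\dots,\beta_{iq},-\alpha_i^\top\beta_i).
$$

If $\alpha_{i1}\neq0$, the second factor can be any vector of $\mathbb R^q$. Choose a basis $f_1,\dots,f_q$ of $\mathbb R^q$ whose vectors have nonzero first coordinates. The images can then be made distinct elements of the basis $(f_r\otimes e_{r'})_{r,r'\le q}$. ∎

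Fix such addresses.

**The matrices.** Give each vertex a real label $x_i$, to be chosen later. With block sizes $1,1,1,m,1,1,1$, define

$$
A_i=\begin{pmatrix}
1&-1&0&-u_i^\top&0&0&0\\
0&1+x_i^2&x_i&-x_iu_i^\top&0&0&0\\
0&x_i&1&0&0&0&0\\
0&0&0&I_m+Y_i&-w_i&0&0\\
0&0&0&0&1&2x_i&x_i^2\\
0&0&0&0&0&1&x_i\\
0&0&0&0&0&0&1
\end{pmatrix}.
$$

The variable is $Y=(Y_i)\in\prod_i\mathcal Y_i$, with each $Y_i$ of operator norm less than one.

Fix $i<j$. Put $\Delta=x_j-x_i$ and

$$
\rho(t)=1+\overline{x^2}-\bar x^{\,2}=1+\Delta^2t(1-t).
$$

The matrix $\bar A$ is block upper triangular once its second and third indices are grouped. Its determinant is $\rho(t)\det(I+\bar Y)>0$. Thus the family is admissible and has positive determinants.

**The corner entry.** The right side of (2) is $(0,0,0,0,x_j^2-x_i^2,\Delta,0)$. Solving from the bottom block upward gives

$$
y_7=0,\qquad y_6=\Delta,\qquad y_5=x_j^2-x_i^2-2\bar x\Delta=\Delta^2(1-2t),
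$$

$$
y_4=(I+\bar Y)^{-1}\bar w\,y_5,\qquad y_3=-\bar xy_2,\qquad
y_2=\frac{\overline{xu}^{\,\top}y_4}{\rho},\qquad y_1=y_2+\bar u^\top y_4 .
$$

For $k\in\{i,j\}$ let $c_k(t)=1+x_k/\rho(t)$, and let $v(t)=(1-t)c_iu_i+t\,c_ju_j$. Then

$$
F_{ij}(Y)=\Delta^2\int_0^1(1-2t)\,v^\top(I+\bar Y)^{-1}\bar w\,dt. \tag{4}
$$

The functions $c_i$ and $c_j$ are invariant under $t\mapsto1-t$. Since $u_k^\top w_k=0$, so is

$$
v^\top\bar w=t(1-t)\big(c_i\,u_i^\top w_j+c_j\,u_j^\top w_i\big).
$$

The factor $1-2t$ changes sign under this reflection. Hence

$$
F_{ij}(0)=0 . \tag{5}
$$

Next we differentiate (4) at $Y=0$. The relations $Y_kw_k=0$ give $\bar Y\bar w=t(1-t)(Y_jw_i+Y_iw_j)$. The relations $u_k^\top Y_k=0$ then give

$$
v^\top\bar Y\bar w=t(1-t)\big[(1-t)c_i\,\xi_{ij}+t\,c_j\,\xi_{ji}\big].
$$

Inside the bracket, write $1-t=\frac12+\frac12(1-2t)$ and $t=\frac12-\frac12(1-2t)$. The constant halves contribute zero to the integral, by the same reflection. Therefore

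$$
\mathrm dF_{ij}\big|_0=-\frac{\Delta^2}{2}\Big[\big(h(0)+x_ih(\Delta)\big)\xi_{ij}-\big(h(0)+x_jh(\Delta)\big)\xi_{ji}\Big], \tag{6}
$$

where

$$
h(z)=\int_0^1\frac{(1-2t)^2\,t(1-t)}{1+z^2t(1-t)}\,dt,\qquad h(0)=\frac1{30}.
$$

**Independence of the weights.** There are only $N$ labels, but the next lemma lets us treat the $|E|$ numbers $h(\Delta)$ as free variables.

**Lemma B.4.** *Let $\delta_1>\dots>\delta_r>0$. Let $P(\tau,z_1,\dots,z_r)$ be a nonzero polynomial of degree at most one in each $z_k$. Then*

$$
P\big(\tau,h(\delta_1\tau),\dots,h(\delta_r\tau)\big)\neq0
$$

*for all sufficiently small $\tau\ne0$.*

*Proof.* Near zero,

$$
h(z)=\sum_{k\ge0}(-1)^kb_kz^{2k},\qquad b_k=\int_0^1(1-2t)^2\big(t(1-t)\big)^{k+1}dt .
$$

Since $b_k^{1/k}\to1/4$, the radius of convergence is exactly $2$. The identity $1-4t(1-t)=(1-2t)^2$ gives

$$
\sum_{k\ge0}4^kb_k=\int_0^1t(1-t)\,dt=\frac16,
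$$

so $h$ is bounded on $|z|<2$. It follows that $h$ has no meromorphic extension to a larger disc centered at $0$. Indeed, such an extension would have no pole on $|z|\le2$, and would be holomorphic on a disc of radius greater than $2$.

Zeros of a nonzero holomorphic function are isolated. So it suffices to show that the function in the statement is not identically zero near $0$. We use induction on $r$, the case $r=0$ being trivial.

Write $P=P_0+z_1P_1$, where $P_0$ and $P_1$ do not involve $z_1$. Let $f_0(\tau)$ and $f_1(\tau)$ be the corresponding functions. They are holomorphic on $|\tau|<2/\delta_2$, or on $\mathbb C$ if $r=1$. If $P_1=0$, apply the induction hypothesis to $P_0$. Otherwise $f_1\not\equiv0$ by induction. An identity $f_0+h(\delta_1\tau)f_1\equiv0$ would then extend $h(\delta_1\tau)=-f_0/f_1$ meromorphically beyond radius $2/\delta_1$, which is impossible. ∎

**Proposition B.5 (Full rank).** *Let $x_i=2^i\tau$, with $\tau>0$ sufficiently small. Then $\mathrm dF_E|_0$ is onto for every edge set $E$ on $V$ of arboricity at most $q^2$.*

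*Proof.* There are finitely many edge sets, so we may fix one. For each edge $e=ij$ with $i<j$, introduce a variable $z_e$ and the functional

$$
\ell_e=\big(h(0)+2^i\tau z_e\big)\xi_{ij}-\big(h(0)+2^j\tau z_e\big)\xi_{ji}
$$

on $\prod_k\mathcal Y_k$. Exchanging $i$ and $j$ changes only its sign.

Partition $E$ into at most $q^2$ forests, and orient each tree away from a root. Every vertex then has in-degree at most $q^2$. Specialize to $\tau=1$ and, for an edge $e$ oriented from $k$ to $l$, to $z_e=-h(0)2^{-l}$. This gives

$$
\ell_e=\pm h(0)\,(1-2^{k-l})\,\xi_{kl},
$$

a nonzero multiple of $\xi_{kl}$. Edges with different heads now involve different memory matrices. Edges with the same head give independent functionals, by Lemma B.3. So the $\ell_e$ are independent at this specialization.

Consequently some $|E|\times|E|$ minor of the matrix with rows $\ell_e$ is a nonzero polynomial $P(\tau,(z_e))$. Each $z_e$ occurs in a single row, so $P$ has degree at most one in it.

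The numbers $\delta_{ij}=2^j-2^i$ are distinct for distinct pairs $i<j$. By Lemma B.4, the minor is nonzero at $z_e=h(\delta_e\tau)$ for all small $\tau>0$. At these values, (6) shows that $\mathrm dF_e|_0$ is a nonzero multiple of $\ell_e$. ∎

*Proof of the upper bound in Theorem 2.2.* Take $q=\lceil\sqrt a\,\rceil$. By (5) and Proposition B.5, Lemma B.2 applies with $n=q+7$. ∎

*Proof of Corollary 2.4.* Take $q=\lceil\sqrt{a+1}\,\rceil$. Near $0$, the set $\{F_E=0\}$ is a manifold with tangent space $\ker\mathrm dF_E|_0$. For each non-edge $f$, the set $E\cup\{f\}$ has arboricity at most $q^2$. By Proposition B.5, $\mathrm dF_f|_0$ does not vanish identically on this tangent space.

Choose a tangent vector on which none of these finitely many functionals vanishes. Following a curve in the manifold with this initial velocity, we reach a point $Y$ with $F_E(Y)=0$ and $F_f(Y)\ne0$ for every non-edge $f$. Now let $R\to\infty$ in (3). ∎

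### B.3 Proof of the Counting Bound

No weighting is realized when $n=1$, so let $n\ge2$ and $n^2-1<a$. By (1), some $S\subseteq V$ satisfies

$$
|E(S)|>k:=(n^2-1)(|S|-1).
$$

Relabel so that $1,2\in S$, and consider any realization restricted to $S$.

By left invariance, we may assume $A_1=I$. Then $A_i=\exp X_i$ with $X_i\in\mathfrak{sl}(n)$. Simultaneous orthogonal conjugation preserves $D_{\mathbb{SL}}$, so we may also assume that $X_2+X_2^\top$ is diagonal. In particular, $(X_2)_{12}+(X_2)_{21}=0$.

The tuples $((X_i)_{i\in S\setminus\{1\}},s)$ that satisfy this one linear equation, have $s>0$, and give admissible families form an open subset of a $k$-dimensional vector space. The weights on $E(S)$ are a locally Lipschitz function of the tuple. Since $k<|E(S)|$, the image has measure zero in $\mathbb R^{E(S)}$. By Fubini's theorem, the realized weightings have measure zero in $\mathbb R^E$. This completes the proof of Theorem 2.2. ∎

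### B.4 Proof of the Depth Hierarchy

Let $E$ be the set of all pairs. Every family in a unipotent group is admissible. The two groups used for the upper bounds below are normalized by $T_R$, so the realizations produced by Lemma B.2 stay inside them.

**Depth zero.** In an abelian unipotent group, $D_{\mathbb{SL}}(e^X,e^{X'})=\|X'-X\|_{S_2}$ is Euclidean. A metric containing the shortest-path metric of the 4-cycle is not Euclidean.

**Depth at least two.** The lower bound follows from Corollary 2.3. For the upper bound, take $q=\lceil\sqrt{N-1}\,\rceil$ and the addresses of Lemma B.3. For $Y_i\in\mathcal Y_i$ put

$$
A_i=\begin{pmatrix}1&u_i^\top&0&0\\0&I_m&Y_i&0\\0&0&I_m&w_i\\0&0&0&1\end{pmatrix}.
$$

The unitriangular group with four blocks has order depth two. Equation (2) gives

$$
F_{ij}=\int_0^1\bar u^\top\bar Y(w_j-w_i)\,dt=\tfrac16(\xi_{ji}-\xi_{ij}).
$$

Since $q^2\ge N-1$, the functionals $\xi_{ij}$ over all ordered pairs are independent. Thus $F_E$ is linear and onto, and Lemma B.2 gives $\nu_2(N)\le2q+4$.

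**Depth one, upper bound.** For $\eta_i\in\mathbb R^N$ with $(\eta_i)_i=0$, take the Heisenberg matrices

$$
A_i=\begin{pmatrix}1&\eta_i^\top&0\\0&I_N&e_i\\0&0&1\end{pmatrix}.
$$

Here $F_{ij}=\frac12\big((\eta_j)_i-(\eta_i)_j\big)$. Again $F_E$ is linear and onto, so $\nu_1(N)\le N+2$.

**Depth one, lower bound.** Let $n=\nu_1(N)$ and $M=\binom N2$. Each $d\in\{1,2\}^E$ is a metric, so it has a realization $A_i=e^{X_i}$, with scale $s$, in which all double brackets vanish. The Baker–Campbell–Hausdorff formula gives

$$
L_{ij}:=\log(A_i^{-1}A_j)=X_j-X_i-\tfrac12[X_i,X_j].
$$

For independent standard Gaussian vectors $g,g'$ and any matrix $L$,

$$
\mathbb E(g^\top Lg')^2=\|L\|_{S_2}^2,\qquad \mathbb E(g^\top Lg')^4\le9\|L\|_{S_2}^4 .
$$

Take $r=600$ independent pairs $(g_k,g_k')$, and put

$$
Z_{ij}=\frac{s^2}{r}\sum_{k=1}^r(g_k^\top L_{ij}g_k')^2 .
$$

This variable has mean $d_{ij}^2\in\{1,4\}$ and variance at most $128/r$. By Chebyshev's inequality, $|Z_{ij}-d_{ij}^2|\ge3/2$ with probability less than $1/10$. So for some choice of the Gaussian vectors, $Z_{ij}-5/2$ has the same strict sign as $d_{ij}^2-5/2$ on all but at most $M/10$ pairs.

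Since $g^\top X_iX_jg'=(X_i^\top g)^\top(X_jg')$, each $Z_{ij}-5/2$ is a fixed nonzero polynomial of degree at most six in the quantities

$$
s,\qquad X_i^\top g_k,\qquad X_ig_k',\qquad g_k^\top X_ig_k' .
$$

These amount to $\kappa=rN(2n+1)+1$ real variables. A small perturbation of them makes all $M$ polynomials nonzero and keeps the existing strict signs.

If $\kappa>M$, then $n=\Omega(N)$. Otherwise we apply Warren's theorem (1968): for $M\ge\kappa$, a list of $M$ polynomials of degree at most $\delta$ in $\kappa$ variables has at most $(4e\delta M/\kappa)^\kappa$ strict sign patterns. Hamming balls of radius $M/10$ around our patterns cover all $2^M$ sign vectors, and each ball has at most $2^{M/2}$ elements. Hence

$$
\frac{\kappa}{M}\log_2\frac{24eM}{\kappa}\ge\frac12 .
$$

This bounds $\kappa/M$ below by a positive absolute constant, so again $n=\Omega(N)$. ∎

### B.5 Proofs for the Intrinsic Distance

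Write $A=e^XU$, where $X=X(A)=\frac12\log(AA^\top)$ and $U\in\mathrm{SO}(n)$. Define

$$
\Phi(A)=2(A^{-1}+A^\top)^{-1}=\operatorname{sech}(X)\,U .
$$

In this subsection, $\|\cdot\|$ denotes $\|\cdot\|_{S_p}$. We use two standard facts about positive definite matrices.

1. Along any smooth path $Q(t)$, we have $\|\frac{d}{dt}\log Q\|\le\|Q^{-1/2}\dot QQ^{-1/2}\|$ (Bhatia, 2003).
2. Any finite family $(Q_i)$ has a barycenter, a positive definite $B$ with $\sum_i\log(B^{-1/2}Q_iB^{-1/2})=0$ (Bhatia, 2007, Chapter 6).

**Lemma B.6 (Reduction to the Schatten norm).** *As maps from $(\mathrm{SL}(n),d_p)$ to $S_p$, $X$ is $1$-Lipschitz and $\Phi$ is $2$-Lipschitz. Moreover,*

$$
d_p(A,A')\le2\big(\|X(A)\|+\|X(A')\|+\|\Phi(A)-\Phi(A')\|\big).
$$

*Proof.* Along a path, put $\Xi=A^{-1}\dot A$ and $Q=AA^\top$. Then $Q^{-1/2}\dot QQ^{-1/2}=U(\Xi+\Xi^\top)U^\top$. Fact 1 gives $\|\dot X\|\le\|\Xi\|$.

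Differentiating $\Phi$ gives

$$
\dot\Phi=\Phi\,\Xi\,(\tfrac12A^{-1}\Phi)-\Phi\,\Xi^\top(\tfrac12A^\top\Phi).
$$

The matrices in parentheses equal $U^\top e^{\mp X}(2\cosh X)^{-1}U$. They and $\Phi$ have operator norm at most one, so $\|\dot\Phi\|\le2\|\Xi\|$.

For the last claim we use three estimates.

- The path $e^{tX}U$ shows that $d_p(A,U)\le\|X\|$.
- For $U,U'\in\mathrm{SO}(n)$, the matrix $U^\top U'$ has a real skew-symmetric logarithm with angles in $[-\pi,\pi]$. Hence $d_p(U,U')\le\frac\pi2\|U-U'\|$.
- Since $0\le1-\operatorname{sech}x\le|x|/2$, we have $\|U-\Phi(A)\|\le\frac12\|X\|$.

The triangle inequality finishes the proof, because $1+\pi/4<2$ and $\pi/2<2$. ∎

*Proof of Theorem 2.6.* By Lemma B.6 and the straight path in the diagonal subgroup, the map $x\mapsto\operatorname{diag}(e^x,e^{-x})$ multiplies $\ell_p$ distances by exactly $2^{1/p}$. Every $N$-point metric embeds in a finite-dimensional $\ell_p$ with distortion $O(1+(\log N)/p)$ (Matoušek, 1997). This gives the upper bound.

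For the lower bound, take a regular expander of bounded degree on $N$ vertices (Hoory et al., 2006). Its average distance is $\Omega(\log N)$. Let $W$ be its lazy random walk operator and $\mathsf E$ the averaging operator. On $L_2$, the norm of $W-\mathsf E$ is at most an absolute constant $\lambda<1$.

Give matrix-valued functions on the vertices the norm $|f|_p=(\mathsf E\|f\|^p)^{1/p}$. The operator $W^k-\mathsf E$ has norm at most $\lambda^k$ for $p=2$, and at most $2$ for $p=1$ and $p=\infty$. By complex interpolation of Schatten classes, its norm for general $p$ is at most $2\lambda^{2k/p^*}$. This is at most $1/2$ for some integer $k=O(p^*)$. Since

$$
f-\mathsf Ef=(f-W^kf)+(W^k-\mathsf E)(f-\mathsf Ef),
$$

we obtain

$$
\mathsf E\|f-\mathsf Ef\|\le|f-\mathsf Ef|_p\le2|f-W^kf|_p\le2k\,|f-Wf|_p\le2k\operatorname{Lip}(f). \tag{7}
$$

Let $i\mapsto A_i$ be a noncontracting, $L$-Lipschitz embedding of the expander in $(\mathrm{SL}(n),d_p)$. Let $B$ be the barycenter of the matrices $A_iA_i^\top$. Taking traces in Fact 2 gives $\det B=1$. After left translation by $B^{-1/2}$, we may therefore assume $\sum_iX(A_i)=0$.

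Apply (7) to $X(A_i)$ and to $\Phi(A_i)$. The average of $\|X(A_i)\|$ is at most $2kL$, and the average of $\|\Phi(A_i)-\Phi(A_j)\|$ is at most $8kL$. By Lemma B.6, the average of $d_p(A_i,A_j)$ is at most $24kL$. It is also $\Omega(\log N)$, so $L=\Omega((\log N)/p^*)$. ∎

The first row of Table 1 follows from the standard form of this argument. The Euclidean and hyperbolic factors form a Hadamard manifold. Its inverse exponential map at the barycenter is $1$-Lipschitz, has mean zero on the data, and preserves distances to the barycenter. The spherical factors embed chordally in Euclidean space with distortion at most $\pi/2$. Apply (7) with $p=2$ to both maps.

*Proof of Proposition 2.7.* Let $p=2$ and $P=Q^{1/2}$. Put $\theta=\frac12Q^{-1/2}\dot QQ^{-1/2}$ and $\Omega=\dot UU^\top$. Then

$$
U\Xi U^\top=P^{-1}\dot P+\Omega .
$$

The symmetric part of this matrix is $\theta$. Let $\omega$ be its skew-symmetric part. In an orthonormal eigenbasis of $P$, with eigenvalues $\sigma_k>0$,

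$$
\omega_{kl}=\Omega_{kl}+\frac{\sigma_l-\sigma_k}{\sigma_l+\sigma_k}\,\theta_{kl}.
$$

Hence $\|\omega-\Omega\|\le\|\theta\|$.

The squared speeds for $d_2$ and $d_\times$ are $\|\theta\|^2+\|\omega\|^2$ and $\|\theta\|^2+\|\Omega\|^2$, respectively. The inequality $x^2+(x+y)^2\le\varphi^2(x^2+y^2)$ shows that each is at most $\varphi^2$ times the other. Integrating along paths proves the claim. ∎
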